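# A short proof of an exponential inequality for the estimation of two-dimensional distribution functions under association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_n$, $n\ge1$, be strictly stationary and associated, with a bounded density and nonincreasing covariances. Under a decay condition on these covariances, Henriques and Oliveira proved an exponential inequality for the histogram estimator of $\mathrm P(X_1\le s,X_{k+1}\le t)$. From it they deduced almost sure rates and the strong consistency of an estimator of the covariance of the limit empirical process. We give a short proof of these results, under the same assumptions and with a smaller probability bound. The sample is split into arithmetic progressions, and the count along each progression is compared directly with a binomial variable. Everything is derived from the definition of association.

**Keywords:** association, binomial approximation, empirical process, exponential inequality, histogram estimator.

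**AMS Classification:** 62G20, 62G05, 60E15.

## 1 Introduction, definitions and assumptions

Consider a strictly stationary sequence $X_n$, $n\ge1$, with marginal distribution function $F$. Write $I_A$ for the indicator of an event $A$, and put

$$F_n(s)=\frac1n\sum_{i=1}^nI_{\{X_i\le s\}},\qquad F_k^{*}(s,t)=\mathrm P(X_1\le s,X_{k+1}\le t),\qquad \varphi_k(s,t)=F_k^*(s,t)-F(s)F(t).$$

When the dependence is weak enough, the empirical process $\sqrt n(F_n-F)$ has a centered Gaussian limit with covariance

$$\Gamma(s,t)=F(s\wedge t)-F(s)F(t)+\sum_{k=1}^\infty\big(\varphi_k(s,t)+\varphi_k(t,s)\big).$$

We deal with sequences that are *associated* in the sense of Esary, Proschan and Walkup [4]: any two coordinatewise nondecreasing functions of $X_1,\dots,X_n$ have nonnegative covariance, whenever it exists. The same then holds for two nonincreasing functions. For associated uniform variables with covariances $O(k^{-a})$, the Gaussian limit in the Skorohod space was obtained by Yu [20] for $a>7.5$, by Shao and Yu [17] for $a>(3+\sqrt{33})/2$, and by Louhichi [10] for $a>4$.

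To estimate $\Gamma$, Henriques and Oliveira [5] use

$$\widehat F_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}I_{\{X_i\le s,\,X_{i+k}\le t\}},\qquad \widehat\varphi_{k,n}(s,t)=\widehat F_{k,n}(s,t)-F_n(s)F_n(t),$$

and the truncated series $\sum_{k=1}^{q_n}\widehat\varphi_{k,n}(s,t)$. Their main theorem is an exponential inequality for $\widehat F_{k,n}$. Its proof follows Ioannides and Roussas [7] and cuts the sum into even blocks, odd blocks and a remainder. The Laplace transforms are approximately factorized by an inequality of Dewan and Prakasa Rao [3]. The resulting error is controlled through an inequality of Lebowitz [9] and a covariance bound that comes from Sadikova [16], Newman [12] and Roussas [15].

Further exponential inequalities for associated sums are due to Oliveira [13], Sung [18], and Xing, Yang and Liu [19]. Kallabis and Neumann [8] treat weakly dependent sums by cumulants, and Löwe and Vermet [11] apply the inequality of [3] to associated indicators.

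The proof below rests on one observation. If the sum is split along residue classes instead of blocks, its terms keep the values 0 and 1, and there is no remainder. A short induction then compares each partial sum with a binomial variable, at the level of probabilities. Thus no Laplace transform of dependent variables appears, and none of the inequalities of [3, 9, 12, 15, 16] is quoted.

The ingredients have known sources.

- Splitting into residue classes is Hoeffding's device for $m$-dependent sums [6]. It is also used under mixing; see [14] for a recent instance.
- The binomial comparison in Lemma 2 is a version, for indicators, of the bound of Boutsikas and Koutras [1]. We prove it by Lindeberg's replacement method.
- Lemma 1 combines the usual smoothing of indicators with Newman's idea of dominating a Lipschitz function by a linear one; see [12] and [2, Theorem 1.5.3].

Our contribution is their combination into a short, self-contained proof. Theorems 1, 2 and 3 below contain the theorems with the same numbers in [5].

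**Assumptions**

**(S1)** The sequence $X_n$, $n\ge1$, is strictly stationary and associated, and $X_1$ has a density bounded by $B_0$.

**(S2)** The variables are square integrable, and $C(k)=\mathrm{Cov}(X_1,X_{k+1})$ is nonincreasing in $k$.

We keep the constant $B_1=2\max(2/\pi^2,45B_0)$ of [5]. All we need about it is that $B_1\ge8B_0^{2/3}$, which holds because $B_1^3\ge(4/\pi^2)(90B_0)^2\ge512B_0^2$.

## 2 Notation and auxiliary results

Let $q_n<p_n$ be positive integers with $q_n\to\infty$, and let $\alpha>1$. As in [5], set

$$r_{k,n}=\Big\lfloor\frac{n-k}{2p_n}\Big\rfloor,\qquad \varepsilon_n=q_n\Big(\frac{9\alpha}{2}\,\frac{\log n}{r_{1,n}-1}\Big)^{1/2}.\tag{1}$$

We consider only those $n$ for which $\varepsilon_n$ is defined, that is, $r_{1,n}\ge2$. For fixed $s,t\in\mathbb R$ we abbreviate

$$D_{k,n}=\widehat F_{k,n}(s,t)-F_k^*(s,t).$$

The first lemma bounds the covariance of two distant terms of the estimator.

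**Lemma 1** *Assume* (S1) *and* (S2). *Let $\ell\ge1$, $i\le i'$ and $i'+\ell\le j\le j'$. For any real $s,t,s',t'$, the variables $Y=I_{\{X_i\le s,\,X_{i'}\le t\}}$ and $Y'=I_{\{X_j\le s',\,X_{j'}\le t'\}}$ satisfy*

$$0\le\mathrm{Cov}(Y,Y')\le B_1C^{1/3}(\ell).$$

**Proof:** The lower bound holds by association. Given $\eta>0$, let $f$ equal 1 on $(-\infty,0]$, equal 0 on $[\eta,\infty)$, and be linear in between. Put

$$U=f(X_i-s)f(X_{i'}-t),\qquad V=-(X_i+X_{i'})/\eta,$$

and define $U',V'$ from $Y'$ in the same way. Since $0\le f\le1$ and $f$ is $1/\eta$-Lipschitz, $U$, $V$ and $V-U$ are nonincreasing functions of the sample. So are $U'$, $V'$ and $V'-U'$. Two applications of association, followed by (S2), give

$$\mathrm{Cov}(U,U')\le\mathrm{Cov}(V,U')\le\mathrm{Cov}(V,V')\le4C(\ell)/\eta^2.$$

We have $0\le Y\le U\le1$, and $U=Y$ unless $X_i\in(s,s+\eta)$ or $X_{i'}\in(t,t+\eta)$. Hence $\mathrm E(U-Y)\le2B_0\eta$, and likewise $\mathrm E(U'-Y')\le2B_0\eta$. Therefore

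$$\mathrm{Cov}(Y,Y')\le\mathrm E(UU')-\mathrm EY\,\mathrm EY'\le\mathrm{Cov}(U,U')+4B_0\eta\le4C(\ell)/\eta^2+4B_0\eta.$$

Take $\eta^3=C(\ell)/B_0$, or let $\eta\to0$ if $C(\ell)=0$. The bound becomes $8B_0^{2/3}C^{1/3}(\ell)\le B_1C^{1/3}(\ell)$. ■

The second lemma says that associated indicators obey Hoeffding's bound up to an additive error.

**Lemma 2** *Let $Y_1,\dots,Y_m$ be associated, with values in $\{0,1\}$ and common mean $\mu$, and let $S_j=Y_1+\dots+Y_j$. For every $x>0$,*

$$\mathrm P(|S_m-m\mu|\ge mx)\le2e^{-2mx^2}+2\sum_{1\le i<j\le m}\mathrm{Cov}(Y_i,Y_j).$$

**Proof:** Let $T_j$ be binomial with parameters $j$ and $\mu$. We show by induction on $j$ that, for every $h:\mathbb Z\to[0,1]$,

$$\mathrm Eh(S_j)\le\mathrm Eh(T_j)+2\sum_{1\le i<l\le j}\mathrm{Cov}(Y_i,Y_l).\tag{2}$$

For $j=0$ there is nothing to prove. For $j\ge1$, put $g(u)=h(u+1)-h(u)$ and $\bar h(u)=(1-\mu)h(u)+\mu h(u+1)$. As $Y_j$ is 0 or 1, we have $h(S_j)=h(S_{j-1})+g(S_{j-1})Y_j$, so

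$$\mathrm Eh(S_j)=\mathrm E\bar h(S_{j-1})+\mathrm{Cov}(g(S_{j-1}),Y_j).$$

Since $|g|\le1$, the function $2u-g(u)$ is nondecreasing on $\mathbb Z$. By association, the last covariance is at most $2\,\mathrm{Cov}(S_{j-1},Y_j)$. The induction hypothesis applies to $\bar h$, and $\mathrm E\bar h(T_{j-1})=\mathrm Eh(T_j)$. This proves (2).

Now take $j=m$ and let $h$ be the indicator of $\{u:|u-m\mu|\ge mx\}$. It remains to use the classical bound $\mathrm P(|T_m-m\mu|\ge mx)\le2e^{-2mx^2}$ of [6], whose proof we recall. The function $\psi(\theta)=\log(1-\mu+\mu e^\theta)-\mu\theta$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''\le1/4$. Hence $\mathrm Ee^{\theta(T_m-m\mu)}=e^{m\psi(\theta)}\le e^{m\theta^2/8}$, and Markov's inequality with $\theta=\pm4x$ gives the bound. ■

A union bound over residue classes joins the two lemmas.

**Lemma 3** *Assume* (S1) *and* (S2). *For integers $0\le k<p\le n-k$ and every $x>0$,*

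$$\mathrm P(|D_{k,n}|\ge x)\le2p\exp\Big(-2\Big\lfloor\frac{n-k}p\Big\rfloor x^2\Big)+\frac{n^2}p\,B_1C^{1/3}(p-k).\tag{3}$$

**Proof:** The indicators $Y_i=I_{\{X_i\le s,\,X_{i+k}\le t\}}$ have mean $\mu=F_k^*(s,t)$. They are nonincreasing functions of the sample, hence associated. Split $\{1,\dots,n-k\}$ into its $p$ residue classes modulo $p$. If $|D_{k,n}|\ge x$, then the average of the $Y_i$ over some class differs from $\mu$ by at least $x$.

The size $m$ of a class satisfies $m\ge\lfloor(n-k)/p\rfloor$ and $m-1\le n/p$. Within a class, distinct $Y_i$ have covariance at most $B_1C^{1/3}(p-k)$, by Lemma 1. So Lemma 2 bounds the probability of such a deviation in this class by

$$2e^{-2mx^2}+m(m-1)B_1C^{1/3}(p-k).$$

Summing over the classes, whose sizes add up to $n-k$, gives (3). ■

## 3 Main results

The exponential inequality follows by substituting (1) into (3).

**Theorem 1** *Assume* (S1) *and* (S2), *let $\alpha>1$, and define $\varepsilon_n$ by* (1). *Suppose that, for some $C_1>0$ and all $n\ge n_0$,*

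$$\exp\Big(8r_{1,n}\frac{\varepsilon_n}{q_n}\Big)C^{1/3}(p_n-q_n)\le C_1.\tag{4}$$

*Then, for all $n\ge n_0$, $k\in\{0,\dots,q_n\}$ and $s,t\in\mathbb R$,*

$$\mathrm P\Big(|D_{k,n}|\ge\frac{\varepsilon_n}{q_n}\Big)\le(2+B_1C_1)\,n^{-17\alpha}\le(4+8B_1C_1)\exp\Big(-\frac29\,r_{k,n}\frac{\varepsilon_n^2}{q_n^2}\Big).\tag{5}$$

The right-hand side is the bound stated in [5].

**Proof:** Write $r=r_{1,n}$ and $x=\varepsilon_n/q_n$, so that $(r-1)x^2=\frac92\alpha\log n$. Since $|k-1|<2p_n$ and $r\ge2$,

$$r-1\le r_{k,n}\le r+1\le3(r-1).$$

In particular $\frac29r_{k,n}x^2\le3\alpha\log n$, which gives the second inequality in (5).

For the first inequality we may suppose $x\le1$, because $|D_{k,n}|\le1$. Then $8rx\ge8(r-1)x^2=36\alpha\log n$, so (S2) and (4) yield

$$C^{1/3}(p_n-k)\le C^{1/3}(p_n-q_n)\le C_1n^{-36\alpha}.\tag{6}$$

Moreover $\lfloor(n-k)/p_n\rfloor\ge2r_{k,n}\ge2(r-1)$. Lemma 3 with $p=p_n$ now gives

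$$\mathrm P(|D_{k,n}|\ge x)\le2n^{1-18\alpha}+B_1C_1n^{2-36\alpha}\le(2+B_1C_1)\,n^{-17\alpha}.\qquad■$$

The next two theorems assume $q_n^2\log n=o(r_{1,n})$, which means that $\varepsilon_n\to0$. In [5] this condition is misprinted as $r_{1,n}=o(1/(q_n^2\log n))$; the form given here is the one used in the proof and in the example of that paper. The additional requirement of [5] that $q_n=O(n^\beta)$ with $\beta<\alpha-1$ is not needed.

**Theorem 2** *Under the hypotheses of Theorem 1, suppose that $q_n^2\log n=o(r_{1,n})$. Then, for every $s,t\in\mathbb R$, almost surely,*

$$q_n\max_{0\le k\le q_n}|D_{k,n}|\longrightarrow0\qquad\text{and}\qquad\sum_{k=1}^{q_n}D_{k,n}\longrightarrow0.$$

**Proof:** As $q_n+1\le n$, Theorem 1 gives

$$\mathrm P\Big(q_n\max_{0\le k\le q_n}|D_{k,n}|\ge\varepsilon_n\Big)\le(2+B_1C_1)\,n^{1-17\alpha}.$$

These probabilities are summable and $\varepsilon_n\to0$, so the Borel–Cantelli lemma gives the first limit. The first limit implies the second. ■

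**Theorem 3** *Under the hypotheses of Theorem 2, for every $s,t\in\mathbb R$ the series $\sum_k\varphi_k(s,t)$ converges and, almost surely,*

$$q_n\max_{0\le k\le q_n}|\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t)|\longrightarrow0\qquad\text{and}\qquad\sum_{k=1}^{q_n}\widehat\varphi_{k,n}(s,t)\longrightarrow\sum_{k=1}^\infty\varphi_k(s,t).$$

**Proof:** We have

$$|\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t)|\le|D_{k,n}|+|F_n(s)-F(s)|+|F_n(t)-F(t)|.$$

The last two terms are the values of $|D_{0,n}|$ at $(s,s)$ and $(t,t)$. Theorem 2 therefore gives the first limit, and hence $\sum_{k=1}^{q_n}(\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t))\to0$ almost surely.

It remains to check that the series converges. For large $n$ we have $\varepsilon_n/q_n\le1$, so (6) holds. Lemma 1, with $i=i'=1$ and $j=j'=n+1$, and (S2) then give

$$0\le\varphi_n(s,t)\le B_1C^{1/3}(n)\le B_1C^{1/3}(p_n-q_n)\le B_1C_1n^{-36\alpha}.\qquad■$$

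## 4 Two examples

Lemma 3 does not involve condition (4), so it can be applied directly to the two covariance structures examined in [5]. We assume (S1) and (S2), fix $s,t$, and make no claim that the resulting rates are optimal. In both examples we take $p=p_n$ and

$$x=x_n=(2p_n\log n/n)^{1/2}.$$

When $k<p_n=o(n)$, we have $\lfloor(n-k)/p_n\rfloor\ge3n/(4p_n)$ for large $n$. The first term of (3) is then at most $2p_nn^{-3}$.

*Geometric decay.* Suppose that $C(\ell)\le a_0a^{-\ell}$ with $a>1$. Fix $k$ and take $p_n=k+\lceil12\log n/\log a\rceil$. The second term of (3) is $O(n^{-2})$, so the Borel–Cantelli lemma gives

$$D_{k,n}=O(n^{-1/2}\log n)\qquad\text{a.s.}$$

The example in [5] gives $o(n^{-\beta})$ for $\beta<1/3$. Rates close to $n^{-1/2}$ are already known for averages of associated variables with geometrically decreasing covariances; see [19].

*Polynomial decay.* If $C(\ell)=a_0\ell^{-a}$ with $a_0>0$, condition (4) fails for the sequences of Theorem 2; see [5, Section 4]. Suppose nevertheless that $C(\ell)\le a_0\ell^{-a}$ with $a>6$, and choose

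$$\frac9{a+3}<\gamma<1,\qquad0<\beta<\min\Big\{\gamma,\ \frac{1-\gamma}2,\ \frac{\gamma(a+3)}3-3\Big\}.$$

Take $p_n=\lceil n^\gamma\rceil$ and $q_n=\lceil n^\beta\rceil$. Summing (3) over $0\le k\le q_n$ gives

$$\mathrm P\Big(\max_{0\le k\le q_n}|D_{k,n}|\ge x_n\Big)=O\big(n^{\beta+\gamma-3}+n^{\beta+2-\gamma(a+3)/3}\big).$$

Both exponents are less than $-1$, and $q_nx_n\to0$. Also $\sum_k\varphi_k(s,t)$ converges, by Lemma 1, because $a>3$. These facts are all that the proofs of Theorems 2 and 3 require, so their conclusions hold for this $q_n$.
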